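# Consistency of Bounded Linear Functionals: A Short Proof of Li's Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $y_i=\langle x_i,\theta\rangle+\varepsilon_i$, where the levels $x_i$ and the parameter $\theta$ belong to $\ell^2$, and the errors are i.i.d. with mean zero, finite variance and finite Fisher information. Li (1982) showed that a bounded linear functional $T$ can be estimated consistently if and only if $\sum_i\langle x_i,\theta\rangle^2$ diverges whenever $T(\theta)\neq0$, and he gave three further equivalent conditions. We give a short, self-contained proof of the whole theorem under the same assumptions. Sufficiency follows from one orthogonal projection, and necessity from the variance of the score. The weak compactness argument, the singular value decomposition and the likelihood expansion of the original proof are not needed.

*AMS Subject Classification:* Primary 62G05; Secondary 62J05.

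*Keywords and Phrases:* Consistency, Fisher information, Hilbert space, orthogonal projection, ridge estimator.

## 1. Introduction.

Before comparing estimators in a regression problem, one should know whether the design allows any of them to be consistent. For finitely many parameters, Drygas (1976) and Wu (1980) determined the linear functions of the parameters whose least squares estimates are consistent. Li (1982, 1984) settled the question for arbitrary estimators and infinitely many parameters. His model is

$$
y_i=\langle x_i,\theta\rangle+\varepsilon_i,\qquad i=1,2,\ldots,\tag{1.1}
$$

where the $x_i\in\ell^2$ are known, $\theta$ ranges over a set $\Theta\subset\ell^2$, and the $\varepsilon_i$ are independent copies of a random variable $\varepsilon$. Following Li, we call a bounded linear functional $T$ *consistently estimable* (a *c.e.b.l. functional*) for $\Theta$ if some estimators $\hat T_n=\hat T_n(y_1,\ldots,y_n)$ converge in probability to $T(\theta)$ under every $\theta\in\Theta$. His main theorem, restated below as Theorem 2.1, reduces this property to the divergence of certain series.

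Li's proof has three substantial parts. The first makes the divergence uniform on bounded sets, using Alaoglu's theorem. The second takes a singular value decomposition of the design for each $n$, builds an estimator with truncated weights, and bounds its variance and bias. The third proves necessity through the Neyman–Pearson lemma, four auxiliary lemmas, an expansion of the log likelihood ratio and the Borel–Cantelli lemma. This is the only complete proof known to us. Our comparisons refer to the 1982 report, as we have not consulted the journal version.

Section 2 replaces the first two parts by a single observation. Give each level its own noise coordinate, so that $x_i$ becomes $u_i=(x_i,e_i)$, where $e_i$ is the $i$-th unit vector of $\ell^2$. A direction $\theta$ has $\sum_i\langle x_i,\theta\rangle^2<\infty$ exactly when it is the first component of a vector orthogonal to all the $u_i$. Li's condition therefore says that the vector representing $T$ lies in the closed span of the $u_i$. The coefficients of an approximating linear combination are the weights of a consistent estimator. Uniform divergence follows from the same approximation.

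The devices involved have precedents. Adding noise coordinates is the familiar way of viewing kernel regression as interpolation; see Kanagawa, Hennig, Sejdinovic and Sriperumbudur (2025). For noiseless data, Vazquez and Bect (2009) prove consistency of kriging by examining an orthogonal complement. Taking the complement of a graph is von Neumann's (1932) method for adjoint operators; see also Hassi, Sebestyén, de Snoo and Szafraniec (2007). Our contribution is to observe that Li's condition is such an orthogonality relation, and to prove his theorem from it.

Section 3 discusses the assumptions, identifies the estimator and shows that its rate is optimal. None of that section is needed for the theorem.

The Appendix replaces the third part of Li's proof by a finite-sample inequality, obtained from the score computation that underlies the Cramér–Rao bound. We claim no novelty for the inequality: translates of product measures with finite Fisher information were studied by Shepp (1965) and, quantitatively, by Bobkov (1999). We prove it directly, so that nothing rests on their results or on Li's lemmas.

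## 2. Main results.

Write $\Theta^*$ for the closed linear span of $\Theta$, and put $B(\delta)=\{\theta\in\Theta^*:\|\theta\|\le\delta\}$. Li's three assumptions are

$$
B(\delta^*)\subset\Theta\quad\text{for some }\delta^*>0,\tag{2.1}
$$

$$
E\varepsilon=0,\qquad 0<\operatorname{Var}\varepsilon=\sigma^2<\infty,\tag{2.2}
$$

$$
\varepsilon\text{ has an absolutely continuous density }f\text{ with }I(f)=\int_{\{f>0\}}\frac{f'^2}{f}<\infty.\tag{2.3}
$$

Neither $f$ nor $\sigma$ need be known. The infimum of the empty set is $+\infty$.

**Theorem 2.1 (Li).** *Let (2.1)–(2.3) hold in the model (1.1). For a bounded linear functional $T$, the following five conditions are equivalent.*

(i) *$T$ is a c.e.b.l. functional for $\Theta$.*

(ii) *$T$ is a c.e.b.l. functional for $\{0,\theta\}$, for each $\theta\in\Theta$.*

(iii) *Every $\theta\in\Theta$ with $T(\theta)\ne0$ satisfies*

$$
\sum_{i=1}^\infty\langle x_i,\theta\rangle^2=\infty.\tag{2.4}
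$$

(iv) *For every $\delta>0$,*

$$
\inf\Big\{\sum_{i=1}^n\langle x_i,\theta\rangle^2:\ \theta\in B(\delta),\ T(\theta)=1\Big\}\to\infty\quad\text{as }n\to\infty.\tag{2.5}
$$

(v) *Some estimators $\hat T_n(y_1,\ldots,y_n)$ satisfy $E_\theta(\hat T_n-T(\theta))^2\to0$ for all $\theta\in\Theta$.*

**Proof.** Projecting $x_i$ onto $\Theta^*$ does not change $\langle x_i,\theta\rangle$ for $\theta\in\Theta^*$, so we assume $x_i\in\Theta^*$. Choose $\nu\in\Theta^*$ with $T=\langle\nu,\cdot\rangle$ on $\Theta^*$.

**"(i) ⇒ (ii)"** is immediate, since $0\in\Theta$.

**"(ii) ⇒ (iii)".** By the lemma in the Appendix, every event $A$ determined by $y_1,\ldots,y_n$ satisfies

$$
|P_\theta(A)-P_0(A)|^2\le I(f)\sum_{i=1}^n\langle x_i,\theta\rangle^2.\tag{2.6}
$$

Suppose that $\theta\in\Theta$ has $T(\theta)\neq0$ and violates (2.4). By (2.1), we may replace $\theta$ by a small positive multiple, still in $\Theta$, for which the right side of (2.6) is at most $1/4$ for all $n$. If $\hat T_n$ were consistent at both $0$ and $\theta$, the events $A_n=\{|\hat T_n|<|T(\theta)|/2\}$ would satisfy $P_0(A_n)\to1$ and $P_\theta(A_n)\to0$. This contradicts (2.6).

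**"(iii) ⇒ (iv) and (v)".** By (2.1) and scaling, (iii) holds for all $\theta\in\Theta^*$. In the Hilbert space $\Theta^*\oplus\ell^2$, put $u_i=(x_i,e_i)$.

If $(\theta,b)$ is orthogonal to every $u_i$, then the sequence $\langle x_i,\theta\rangle=-b_i$ is square summable. Hence $T(\theta)=0$ by (iii), which means that $(\theta,b)$ is orthogonal to $(\nu,0)$. Thus $(\nu,0)$ belongs to $\{u_1,u_2,\ldots\}^{\perp\perp}$, the closed span of the $u_i$.

Its distance $r_n$ from the span of $u_1,\ldots,u_n$ therefore tends to zero. Writing the nearest point as $\sum_{i=1}^n a_{ni}u_i$ and putting $w_n=\nu-\sum_{i=1}^n a_{ni}x_i$, we have

$$
r_n^2=\|w_n\|^2+\sum_{i=1}^n a_{ni}^2\to0.\tag{2.7}
$$

If $\theta\in B(\delta)$ and $T(\theta)=1$, the Cauchy–Schwarz inequality gives

$$
1=\langle w_n,\theta\rangle+\sum_{i=1}^n a_{ni}\langle x_i,\theta\rangle\le r_n\Big(\delta^2+\sum_{i=1}^n\langle x_i,\theta\rangle^2\Big)^{1/2}.
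$$

So the infimum in (2.5), when finite, is at least $r_n^{-2}-\delta^2$. This proves (iv).

The estimator $\hat T_n=\sum_{i=1}^n a_{ni}y_i$ has bias $-\langle w_n,\theta\rangle$ and variance $\sigma^2\sum_{i=1}^n a_{ni}^2$. Hence

$$
E_\theta(\hat T_n-T(\theta))^2\le(\|\theta\|^2+\sigma^2)\,r_n^2,\tag{2.8}
$$

which proves (v).

**"(iv) ⇒ (iii)".** If $T(\theta)\neq0$, then $\theta/T(\theta)$ is admissible in (2.5) for $\delta=\|\theta\|/|T(\theta)|$, and (2.4) follows.

**"(v) ⇒ (i)"** is Chebyshev's inequality. □

## 3. Discussion.

Each assumption on the errors is used once. Condition (2.2) enters only in (2.8), where it would suffice that the errors be centered and satisfy $\operatorname{Var}(\sum a_i\varepsilon_i)\le\sigma^2\sum a_i^2$ for all finite sums. Condition (2.3) enters only through (2.6). The equivalence of (iii) and (iv) uses neither.

Shrinking $\theta$ in "(ii) ⇒ (iii)" is what allows a bound as crude as (2.6) to suffice. Li's appendix aims at the stronger statement that *no* square summable shift of the errors can be detected with asymptotic certainty. Theorem 2.1 does not need that statement, and the statement can fail if the density is allowed to vanish.

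**Example 1.** Let $f(y)=\cos^2(\pi y/2)$ on $[-1,1]$ and $f=0$ elsewhere. Then (2.2) and (2.3) hold, with $I(f)=\pi^2$. Yet the shift $(2,0,0,\ldots)$ is detected without error from the first observation. The proof in Section 2 covers such densities.

We turn to the estimator. The quantities $a_{ni}$, $w_n$, $r_n$ and $\hat T_n$ are defined for every bounded linear $T$, and (2.8) holds whether or not $r_n\to0$. It turns out that all the $\hat T_n$ come from one ridge estimator with a fixed penalty. Li's estimator (2.8c) is of a closely related ridge type.

**Corollary 3.1.** *Assume (2.1)–(2.3), and let $\hat\theta_n$ minimize $\sum_{i=1}^n(y_i-\langle x_i,\theta\rangle)^2+\|\theta\|^2$ over $\Theta^*$. Then $T(\hat\theta_n)$ is consistent in mean square for every c.e.b.l. functional $T$.*

**Proof.** Let $K$ be the Gram matrix of $u_1,\ldots,u_n$, that is, the identity plus the Gram matrix of $x_1,\ldots,x_n$. Put $y=(y_i)_{i\le n}$ and $k=(\langle\nu,x_i\rangle)_{i\le n}$. The normal equations for the projection give $(a_{ni})_{i\le n}=K^{-1}k$. Those for the ridge problem give $\hat\theta_n=\sum_{i\le n}c_ix_i$ with $c_i=y_i-\langle x_i,\hat\theta_n\rangle$, so $Kc=y$. Hence $T(\hat\theta_n)=k'K^{-1}y=\hat T_n$, and (2.7) and (2.8) apply. □

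The same projection also gives the best possible rate. For normal errors, results of this kind are known with much sharper constants; see Donoho (1994).

**Corollary 3.2.** *Assume (2.1)–(2.3), let $0<\delta\le\delta^*$, and put $\gamma=\min\{\delta,\tfrac12I(f)^{-1/2}\}$. For every bounded linear $T$ and every $n$,*

$$
\frac{\gamma^2}{16}\,r_n^2\le\inf_{\tilde T}\sup_{\theta\in B(\delta)}E_\theta(\tilde T-T(\theta))^2\le(\delta^2+\sigma^2)\,r_n^2,
$$

*where the infimum is over all estimators based on $y_1,\ldots,y_n$.*

**Proof.** The upper bound is (2.8). For the lower bound we may assume $r_n>0$. The residual $(\nu,0)-\sum_{i\le n}a_{ni}u_i$ is orthogonal to $u_1,\ldots,u_n$, so $\langle x_i,w_n\rangle=a_{ni}$ for $i\le n$ and $T(w_n)=r_n^2$. Thus $\theta=\gamma w_n/r_n$ lies in $B(\delta)$ and satisfies

$$
T(\theta)=\gamma r_n,\qquad\sum_{i=1}^n\langle x_i,\theta\rangle^2\le\gamma^2.
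$$

For $A=\{\tilde T<\gamma r_n/2\}$, inequality (2.6) gives $P_0(A^c)+P_\theta(A)\ge1/2$. Under one of the parameters $0$ and $\theta$, the absolute error is therefore at least $\gamma r_n/2$ with probability at least $1/4$. □

## Appendix. An inequality for finite Fisher information.

Inequality (2.6) is the case $h_i=\langle x_i,\theta\rangle$ of the following lemma.

**Lemma.** *Let $Z=(\varepsilon_1,\ldots,\varepsilon_n)$ have i.i.d. coordinates satisfying (2.3). For every $h\in\mathbb R^n$ and every Borel set $A\subset\mathbb R^n$,*

$$
|P(Z+h\in A)-P(Z\in A)|\le I(f)^{1/2}\,\|h\|.
$$

**Proof.** Put $\psi=f'/f$ where $f>0$ and $f'$ exists, and $\psi=0$ elsewhere. A zero of $f$ is a minimum, so $f'=\psi f$ wherever $f'$ exists. Since $E\psi(\varepsilon)^2=I(f)<\infty$, the function $f'$ is integrable. Hence $f$ has limits at $\pm\infty$, and these are zero because $f$ is a density. It follows that $E\psi(\varepsilon)=\int f'=0$. By independence, the score $S(z)=\sum_i h_i\psi(z_i)$ satisfies

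$$
ES(Z)^2=I(f)\,\|h\|^2.
$$

Let $p(z)=\prod_i f(z_i)$ be the density of $Z$. For fixed $z$, the function $t\mapsto p(z-th)$ is absolutely continuous on $[0,1]$, being a finite product of such functions. By the product rule, its derivative is $-S(z-th)\,p(z-th)$ for almost every $t$. Tonelli's theorem and the translation invariance of Lebesgue measure now give

$$
\Big|\int_A\{p(z-h)-p(z)\}\,dz\Big|
\le\int_0^1\!\!\int_{\mathbb R^n}|S(z-th)|\,p(z-th)\,dz\,dt
=E|S(Z)|\le I(f)^{1/2}\,\|h\|.\qquad\square
$$
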